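\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\title{A Multi-Pass Memory Lower Bound for Testing Junta Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

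\begin{document}
\maketitle

\begin{abstract}
He and Nadimpalli gave a tester that decides whether samples from the
$n$-dimensional hypercube are uniform or have been truncated by a $k$-junta.
Their tester stores all of its samples, which takes roughly $n2^{k/2}$ bits. We
show that this much memory is essentially necessary, even for a tester that
draws far more samples and reads them several times. Let $k=\omega(\log\log n)$
and $k=o(n)$, and fix $\xi\in(0,1)$. A tester that makes $q$ passes with $s$
bits of memory needs either $qs>(n2^{k/2})^{1-\xi}$ or
$\binom nk^{\Omega(\xi^2)}$ samples, already for juntas of volume $1/2$.

We also determine the one-pass trade-off between memory and samples up to a
constant in the exponent. For $k\le n/2$ and $n^3\le s\le 2^{k/2}/n$, the
logarithm of the sample complexity for juntas of volume at most $1/2$ is
$\Theta\bigl(k+\log(2^{k/2}/s)\log(n/k)\bigr)$.
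\end{abstract}

\section{Introduction}

A distribution is \emph{truncated} when it is conditioned on some event, so that
part of the population never appears in the data. Whether this can be noticed
from samples depends on how complicated the event may be. He and
Nadimpalli~\cite{HN23} studied the case in which the distribution is uniform on
$\bits^n$ and the event is described by a \emph{$k$-junta}, a Boolean function
that depends on at most $k$ of the $n$ coordinates. Write $L:=\log\binom nk$.
They showed that $O(\sqrt{2^kL}+L)$ samples suffice when the junta removes a
constant fraction of the cube. Beretta, Harms, and Koch~\cite{BHK25} later proved
that this number of samples is optimal.

The tester of~\cite{HN23} uses so few samples because it reuses them. It runs a
uniformity test on each of the $\binom nk$ candidate sets of coordinates, always
with the same data, and so it keeps every coordinate of every sample. This takes
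roughly $n2^{k/2}$ bits. At the other extreme, one can go through all candidate
sets and all patterns on them, and wait for each pattern to appear in fresh
samples. For $k\le n/2$ this takes $O(k\log n)$ bits and $\binom nk^{O(1)}$
samples.

We ask whether a tester can be economical in both resources. There are reasons to
hope so. The answer is one bit, the relevant variables have a short description,
and ordinary uniformity testing allows memory to be exchanged for samples at a
nearly linear rate~\cite{DGKR19}. We show that for junta truncation there is no
comparable exchange.

\paragraph{Notation.}
Let $\calU_n$ be the uniform distribution on $\bits^n$. The \emph{volume} of a
Boolean function is the fraction of inputs that satisfy it. As in~\cite{HN23},
$\calJ_n(k,\eps)$ consists of the distributions obtained by conditioning
$\calU_n$ on a satisfiable $k$-junta of volume at most $1-\eps$. A \emph{tester}
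must output ``un-truncated'' on $\calU_n$ and ``truncated'' on each member of
$\calJ_n(k,\eps)$, in both cases with probability at least $2/3$. Throughout,
$\eps\in(0,1/2]$ is a constant and logarithms are to base $2$. A tester draws $T$
independent samples, reads this stream $q$ times in the same order, and keeps $s$
bits from one step to the next. Its running time is unrestricted.

\subsection{Our Results}

\subsubsection{Upper Bound}

Guessing some of the relevant variables gives a simple interpolation between the
two testers above.

\begin{theorem}\label{thm:ub}
Let $0\le r<k\le n/2$ be integers and let $t:=\sqrt{2^{k-r}L}+L$. There is a
one-pass tester that uses $O(nt)$ bits of memory and $O\bigl((2en/k)^r\,t\bigr)$
samples.
\end{theorem}

The case $r=0$ is the bound of~\cite{HN23}. Each halving of the memory multiplies
the number of samples by $\poly(n/k)$.

\subsubsection{Lower Bound}

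Our main result is a lower bound of the same shape, for any number of passes.

\begin{theorem}\label{thm:lb}
Let $n,k,r,T$ be positive integers with
\[
6\le r\le k/10,\qquad 2^k\le T\le (n/k)^{r/43},\qquad \log T\le 2^r .
\]
Every $q$-pass tester with $s$ bits of memory and at most $T$ samples satisfies
\[
qs> n\cdot 2^{k/2-5r}\cdot T^{-36/r}.
\]
\end{theorem}

We have not optimized the constants. The first consequence is that the memory of
the tester of~\cite{HN23} cannot be substantially reduced without drawing a power
of $\binom nk$ samples.

\begin{corollary}\label{cor:dichotomy}
Let $k=\omega(\log\log n)$ and $k=o(n)$, and fix $\xi\in(0,1)$. For large $n$,
every tester with $qs\le(n2^{k/2})^{1-\xi}$ draws $\binom nk^{\Omega(\xi^2)}$
samples. In particular, with a sufficiently large $\poly(n,2^k)$ budget of
samples and $(n2^k)^{o(1)}$ passes, the optimal memory is
$(n2^{k/2})^{1\pm o(1)}$.
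\end{corollary}

The second is that the rate of exchange in Theorem~\ref{thm:ub} is correct up to
a constant in the exponent.

\begin{corollary}\label{cor:tradeoff}
Let $n$ be large, $k\le n/2$, and $n^3\le w\le 2^{k/2}/n$. The least number $T$
of samples drawn by a tester with $qs\le w$ satisfies
\[
\log T=\Theta\left(k+\log\frac{2^{k/2}}{w}\cdot\log\frac nk\right),
\]
and the upper bound is attained in one pass.
\end{corollary}

Both~\cite{HN23} and~\cite{BHK25} compare testing with finding the relevant
variables. Our lower bound also applies to that task, although its output has
only $k\log n$ bits.

\begin{corollary}\label{cor:selection}
Let $k$, $\xi$, and $n$ be as in Corollary~\ref{cor:dichotomy}. Suppose that a
$q$-pass algorithm with $s$ bits of memory, given uniform labelled examples of
any $k$-junta, outputs with probability at least $2/3$ a set of $k$ coordinates
that contains the relevant ones. If $qs\le(n2^{k/2})^{1-\xi}$, then it uses
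$\binom nk^{\Omega(\xi^2)}$ examples.
\end{corollary}

The hard junta in Theorem~\ref{thm:lb} is the product of a hidden parity on $r$
variables and a random function of $k-r$ other hidden variables. The latter
variables sort the samples into $2^{k-r}$ buckets, and samples from distinct
buckets look exactly uniform. We show that a streaming algorithm can do no better
than to select about $qs/n$ samples, up to the losses in the theorem, and hope
that two of them share a bucket.

To do so, we consider the inputs that carry the algorithm from one tuple of
memory states to another. We split this set into pieces, on each of which a few
samples are fixed and the rest have high entropy. We then bound the likelihood
ratio of the set from below using the fixed samples alone, by induction on the
length of the stream. The difficulty is that the two halves of a stream fix
different samples than the whole stream does. The main lemmas show that the
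samples fixed by only one of the two decompositions contribute almost nothing.

\begin{remark}
We do not know whether the dependence on $q$ is optimal when $q$ is a fixed power
of $n2^k$, or whether $\xi^2$ can be replaced by $\xi$ in
Corollary~\ref{cor:dichotomy}.
\end{remark}

\subsection{Related Work}

The closest works are~\cite{HN23,BHK25}, whose lower bounds concern samples
alone. The hard instances of~\cite{HN23} are hidden parities, and those
of~\cite{BHK25} are random balanced functions of hidden variables. Ours is a
product of the two kinds. Neither would suffice alone. A parity can be detected
by storing $O(L)$ samples. A random function typically biases single coordinates
by about $2^{-k/2}$, which counters detect with $\poly(n,2^k)$ samples.

Strong memory lower bounds for learning begin with Raz's theorem on
parities~\cite{Raz16}. For parities of $k\le n/2$ variables, Garg, Raz, and
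Tal~\cite{GRT18}, following Kol, Raz, and Tal~\cite{KRT17}, showed that a
one-pass learner needs $\Omega(nk)$ bits or $2^{\Omega(k)}$ samples. Garg,
Kothari, and Raz~\cite{GKR20} extended this line of work to distinguishing
problems. Parity learning in several passes is treated
in~\cite{GRT19,LTWY23,Passes}. Since $O(nL)$ bits suffice for parities of $k$
variables, those instances cannot give a memory bound that is exponential in $k$.
Larger bounds are known for noisy parities~\cite{GKLR21,Noise}, but they rely on
independent label noise, which a junta truncation does not have.

Diakonikolas, Gouleakis, Kane, and Rao~\cite{DGKR19} studied uniformity testing
with bounded memory, and Brown, Bun, and Smith~\cite{BBS22} showed that learners
for several natural classes must store a large part of a minimal sample. These
bounds decay in inverse proportion to the number of samples.
Corollary~\ref{cor:dichotomy} loses only a lower-order term in the exponent for
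any polynomial number of samples.

Several of our tools are borrowed. Approximating a large set by a nonnegative
combination of conjunctions, by way of a partition into dense pieces, comes from
lifting theorems in communication complexity~\cite{GLMWZ16,GPW17}.
Lemma~\ref{lem:sampling} is a version of the principle, due to Nisan and
Zuckerman~\cite{NZ96}, that sampling coordinates preserves the entropy rate.
Halving the stream recursively is familiar from pseudorandom generators for
bounded space~\cite{Nis92}, and Lemma~\ref{lem:spread} uses multiplicative
weights~\cite{AHK12}.

\section{Preliminaries}

Expectations and norms are taken under the uniform distribution unless another is
specified. For $y\in\bits^{n'}$ and $A\subseteq[n']$ we write
$\chi_A(y)$ for the product of the coordinates of $y$ in $A$, and
$\widehat F(A):=\E[F\chi_A]$. A stream is written $x=(x_1,\dots,x_T)$ with
$x_t\in\bits^n$, and $x_J:=(x_t)_{t\in J}$.

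The state of an algorithm is a string in $\{0,1\}^s$. Each new state is an
arbitrary function of the old state, the current sample, the position, the pass
number, and a random string that is not charged to the memory. The output is a
function of the last state and the random string.

\begin{definition}
A random element $x$ of $(\bits^n)^I$ is \emph{$b$-dense} if
$\Pr[x_J=\alpha]\le 2^{(b-n)|J|}$ for all $J\subseteq I$ and all $\alpha$. A
\emph{piece} with \emph{fixed set} $P\subseteq I$ is a nonempty set
$\calY\subseteq(\bits^n)^I$ such that, for uniform $x\in\calY$, $x_P$ is constant
and $x_{I\setminus P}$ is $b$-dense.
\end{definition}

\begin{lemma}[cf.~\cite{GLMWZ16,GPW17}]\label{lem:partition}
Let $b,D>0$. Every subset of $(\bits^n)^I$ can be partitioned into pieces whose
fixed sets have size at most $D/b$, together with a \emph{remainder} of measure
less than $2^{-D}$.
\end{lemma}

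\begin{proof}
Suppose that the set $\calR$ of points not yet assigned has measure at least
$2^{-D}$. Choose a maximal $P$ for which some $\alpha$ has
$\Pr_{x\in\calR}[x_P=\alpha]\ge 2^{(b-n)|P|}$; the empty set has this property.
The probability is at most $2^{D-n|P|}$, so $|P|\le D/b$. By maximality,
$\{x\in\calR:x_P=\alpha\}$ is a piece. Remove it and repeat.
\end{proof}

Let $F:\bits^{n'}\to[0,2^\beta]$ have $\E F\le1$. If $\kappa>1$ and
$1/\kappa+1/\kappa'=1$, then
\begin{equation}\label{eq:holder}
\|F\|_{\kappa'}\le 2^{\beta/\kappa}.
\end{equation}
For $\kappa\ge2$, the hypercontractive inequality~\cite[Chapter~9]{OD14} gives
$\sum_{|A|=r}\widehat F(A)^2\le(\kappa-1)^r\|F\|_{\kappa'}^2$. Take
$\kappa=\beta/r$ and use $\binom{n'}r\ge(n'/r)^r$. For $\beta\ge2r$ we obtain
\begin{equation}\label{eq:level}
\E_{|A|=r}\widehat F(A)^2\le(4\beta/n')^r .
\end{equation}
We also use Khintchine's inequality: for $j\ge1$, a sum of at most $N$
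independent uniform signs has $L^j$ norm at most $\sqrt{jN}$.

\section{Upper Bound}

The tester applies the algorithm of~\cite{HN23} inside random subcubes. Like that
algorithm, it relies on the following uniformity test.

\begin{proposition}[\cite{DGPP18}]\label{prop:dgpp}
With $O\bigl(\eps^{-2}(\sqrt{M\log(1/\delta)}+\log(1/\delta))\bigr)$ samples, one
can distinguish the uniform distribution on $M$ points from every distribution at
total variation distance at least $\eps$ from it, with error probability at most
$\delta$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $R:=\lceil(10/\eps)\binom nr/\binom kr\rceil$ and
$\delta:=1/(100R\binom nk)$. The ratio $\binom nr/\binom kr$ is at most
$(en/k)^r$ and at most $\binom nk$, so $\log(1/\delta)=O(L)$. Let $t'$ be an
integer that is a sufficiently large constant times $t$. Repeat the following $R$
times.
\begin{enumerate}
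\item Choose a uniform $r$-set $V\subseteq[n]$ and a uniform $\alpha\in\bits^V$.
\item Read $2^{r+1}t'$ new samples and keep the first $t'$ that agree with
$\alpha$ on $V$. If there are fewer than $t'$, output ``truncated.''
\item For every $(k-r)$-subset of $[n]\setminus V$, apply
Proposition~\ref{prop:dgpp} to the projections of the kept samples, with distance
$\eps/2$ and error $\delta$. If some test rejects, output ``truncated.''
\end{enumerate}
If no round produces an output, output ``un-truncated.'' The memory and the
number of samples are as claimed.

Under $\calU_n$, Step~2 halts with probability at most $e^{-t'/4}\le\delta$ in
each round. A union bound shows that the tester errs with probability at most
$2/100$.

Now suppose that the distribution is truncated by a junta on a $k$-set $S$. If
$V\subseteq S$, then at least an $\eps/2$ fraction of the choices of $\alpha$
leave a restricted junta of volume at most $1-\eps/2$. Some round makes such a
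choice of $V$ and $\alpha$, except with probability $e^{-5}$. In that round,
either Step~2 halts, or the kept samples are independent and their distribution
on $S\setminus V$ is $\eps/2$-far from uniform. In the second case Step~3 halts
with probability at least $1-\delta$.
\end{proof}

\section{Lower Bound}

We begin with the hard distributions.

\begin{definition}\label{def:hard}
Let $1\le r<k\le n/2$, $\ell:=\lfloor n/(2k)\rfloor$, and $N:=2^{k-r}$. Write a
point of $\bits^n$ as $(y,z)$, where $z$ consists of $k-r$ blocks of $\ell$
coordinates. Thus $z$ has length $n_2:=(k-r)\ell$ and $y$ has length
$n_1:=n-n_2\ge n/2$. Choose $\theta=(A,B,g)$ with independent uniform components:
\begin{itemize}
\item $A$ is a set of $r$ coordinates of $y$;
\item $B$ consists of one coordinate from each block of $z$;
\item $g$ is a function from $\bits^{k-r}$ to $\bits$.
\end{itemize}
The restriction $B(z)\in\bits^{k-r}$ of $z$ to $B$ is the \emph{bucket} of the
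point. Put $h_\theta(y,z):=\chi_A(y)\,g(B(z))$, and let $\calD_\theta$ be uniform
on $\{h_\theta=1\}$.
\end{definition}

Each $h_\theta$ is a balanced $k$-junta, so $\calD_\theta\in\calJ_n(k,1/2)$, and
$\calD_\theta$ has density $1+h_\theta$. For $P\subseteq[T]$, the likelihood
ratio of the samples in $P$ is
\[
W_P=W_P(x,\theta):=\prod_{t\in P}\bigl(1+h_\theta(x_t)\bigr).
\]

Theorem~\ref{thm:lb} is a consequence of the next proposition.

\begin{proposition}\label{prop:main}
Let $6\le r\le k/10$, and let $T$ be a power of two with
$2^k\le T\le(n/k)^{r/42}$ and $\log T\le2^r$. Every algorithm with $T$ samples
and $qs\le n2^{k/2-5r}T^{-35/r}$ satisfies
\[
\E_\theta\Pr_{\calD_\theta}[\text{``un-truncated''}]
\ \ge\ \Pr_{\calU_n}[\text{``un-truncated''}]-\frac1{10}.
\]
\end{proposition}

Indeed, for a tester the left side is at most $1/3$ and the probability on the
right is at least $2/3$. An algorithm may ignore extra samples, so we may round
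the $T$ of Theorem~\ref{thm:lb} up to a power of two $T'$. Then $\log T'\le2^r$,
and $T'\le2T\le T^{61/60}$ because $k\ge60$. Hence $T'^{35}\le T^{36}$ and
$T'^{42}\le T^{43}$, and the theorem follows.

Until Section~\ref{sec:cors} we assume the hypotheses of
Proposition~\ref{prop:main}, and we set
\[
\lambda:=T^{7/r},\qquad b:=\frac n{\lambda^5},\qquad
m:=2^{-4r}\sqrt N,\qquad p:=\frac{2^{2r+1}m}{N}=\frac{2^{1-2r}}{\sqrt N}.
\]
The hypotheses give $\lambda\ge2^{7k/r}$ and $n\ge\lambda^6k$. Therefore
\begin{equation}\label{eq:par1}
\lambda\ge\frac{15k}r,\qquad b\ge\lambda k\ge r\log\lambda,\qquad
2^{-b}\le\lambda^{-r}=T^{-7}.
\end{equation}
Since $m=2^{k/2-4.5r}$, they also give
\begin{equation}\label{eq:par2}
m\ge8,\qquad qs\le\frac{bm}8,\qquad m(1+\log T)\le\sqrt N,\qquad
p\ge\frac1T,\qquad 6p\sqrt N\le2^{-r}.
\end{equation}

\subsection{Selected Samples Are Spread over the Buckets}

We first show that a single sample of high entropy rarely lands in a bucket of
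unusually large probability.

\begin{lemma}\label{lem:sampling}
Let $F:\bits^{n_2}\to[0,2^{\lambda b}]$ have $\E F\le1$, and put
$F_B(a):=\E[F(z)\mid B(z)=a]$. Then
\[
\E_B\E_z\bigl[F(z)\cdot\one\{F_B(B(z))>2^r\}\bigr]\le T^{-7}.
\]
\end{lemma}

\begin{proof}
Let $H_B:=\{z:F_B(B(z))>2^r\}$, $\delta_B:=\E[F\one_{H_B}]\le1$, and
$\delta:=\E_B\delta_B$. The set $H_B$ depends only on the coordinates in $B$ and
has measure at most $2^{-r}\delta_B$. After conditioning on the coordinates in
any set $V$, its probability is therefore at most $2^{|B\cap V|-r}\delta_B$.

Put $\phi(z):=\Pr_B[z\in H_B]$ and $\kappa:=\lceil4\lambda b/r\rceil$. Write
$\E\phi^\kappa$ as the probability that $z$ lies in
$H_{B_1}\cap\dots\cap H_{B_\kappa}$, for independent $B_1,\dots,B_\kappa$. Apply
the preceding bound to each $B_i$ with $V=B_1\cup\dots\cup B_{i-1}$, and average
over $B_\kappa,\dots,B_1$ in that order. This gives
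\[
\|\phi\|_\kappa\le\max_V\E_B\bigl[2^{|B\cap V|-r}\delta_B\bigr],
\]
where $V$ ranges over sets with at most $\kappa$ coordinates in each block.

We have $\kappa\le5\lambda b/r$ and $\ell\ge n/(3k)$, so
$\kappa/\ell\le15k/(r\lambda^4)\le\lambda^{-3}$ by~\eqref{eq:par1}. A union bound
over sets of blocks gives $\Pr_B[|B\cap V|>r/2]\le2^k\lambda^{-3r/2}$. By
H\"older's inequality and~\eqref{eq:holder},
\[
\delta=\E[F\phi]\le2^{r/4}\|\phi\|_\kappa
\le2^{r/4}\bigl(2^{-r/2}\delta+2^{2k-r}\lambda^{-3r/2}\bigr)
\le\tfrac12\delta+\tfrac12\,4^k\lambda^{-3r/2}.
\]
Thus $\delta\le T^2\cdot T^{-21/2}\le T^{-7}$.
\end{proof}

We need a similar statement for many samples at once, even when they are selected
after looking at the whole stream.

\begin{definition}
A \emph{selection} consists of a $b$-dense random $x=(x_t)_{t\in I}$ with
$I\subseteq[T]$, together with a set $P=P(x)\subseteq I$ of size at most $m$.
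Here $x$ is independent of $\theta$. For a sequence $\vec a=(a_1,\dots,a_j)$ of
buckets, possibly with repetitions, let $P_B(\vec a)$ be the set of sequences
$(t_1,\dots,t_j)$ of distinct elements of $P$ with $B(z_{t_i})=a_i$ for all $i$.
An event $G$ determined by $(x,B)$ is \emph{spread} if
\[
\E_x\bigl[\one_G\cdot|P_B(\vec a)|\bigr]\le p^{\,j}
\qquad\text{for every $B$, every $j\ge1$, and every $\vec a$ of length $j$.}
\]
\end{definition}

Every sub-event of a spread event, if determined by $(x,B)$, is again spread.

\begin{lemma}\label{lem:spread}
Every selection has a spread event $G$ with $\Pr_{x,B}[G]\ge1-T^{-6}$.
\end{lemma}

\begin{proof}
We would like to reveal the selected samples one at a time and apply
Lemma~\ref{lem:sampling} to each. A sample may, however, be predictable from the
earlier ones. We therefore construct several orders such that each sample is
predictable in only a few of them.

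\medskip\noindent\emph{One order.}
Fix a rule that lists $P(x)$ as $t_1,\dots,t_{|P|}$ in an order depending only on
$x$. For $i\le m$, put $v_i:=z_{t_i}$ if $i\le|P|$, and $v_i:=\bot$ otherwise.
Define functions on $\bits^{n_2}$, determined by $v_1,\dots,v_{i-1}$, by
\[
D_i(z):=2^{n_2}\Pr[v_i=z\mid v_1,\dots,v_{i-1}],\qquad
F_i:=D_i\cdot\one\{D_i\le2^{\lambda b}\}.
\]
Call a position $i\le|P|$
\begin{itemize}
\item \emph{rare} if $D_i(v_i)<2^{-b}$;
\item \emph{heavy} if $D_i(v_i)>2^{\lambda b}$;
\item \emph{exposed} if it is not heavy and $(F_i)_B(B(v_i))>2^r$.
\end{itemize}
Only the last notion depends on $B$. A given position is rare with probability at
most $2^{-b}\le T^{-7}$. By Lemma~\ref{lem:sampling}, it is exposed with
probability at most $T^{-7}$.

Density and a union bound over the indices $t_1,\dots,t_i$ show that
\[
D_1(v_1)\cdots D_i(v_i)\le(T2^b)^i\le2^{2bi}\qquad\text{for } i\le|P|.
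\]
So if no position is rare, then for every $i$ at most $3i/\lambda$ of the first
$i$ positions are heavy.

\medskip\noindent\emph{Many orders.}
We define rules for $k^2$ rounds, one after another. Initially every $t\in P(x)$
has weight $1$. In each round, list $P(x)$ by decreasing weight, breaking ties by
index, and then double the weights of the elements in heavy positions. Each rule
depends only on $x$. Let $G$ be the event that no position is rare or exposed in
any round. Then $\Pr[\neg G]\le2k^2mT^{-7}\le T^{-6}$, since $2k^2m\le2^k$.

Suppose that $G$ holds. The weights decrease along the list, so summation by
parts shows that the heavy positions carry at most a $3/\lambda$ fraction of the
total weight. The final total is therefore at most $m(1+3/\lambda)^{k^2}$.
By~\eqref{eq:par1}, each element of $P$ is heavy in at most
$\log m+5k^2/\lambda\le kr$ rounds.

Take $j$ distinct elements of $P$, and let $H_\tau$ be the number of them that
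are heavy in round $\tau$. For a uniform round $\tau$ we have
$\E_\tau H_\tau\le jr/k$. Convexity and $N\le2^k$ give
\begin{equation}\label{eq:jensen}
\E_\tau N^{-H_\tau}\ge2^{-rj}.
\end{equation}

\medskip\noindent\emph{Counting.}
Fix $B$. For a round $\tau$, a position $i$, and a bucket $a$, put
\[
X^\tau_i(a):=\frac1N\one\{i\text{ is heavy}\}
+\one\{i\text{ is neither heavy nor exposed, and }B(v_i)=a\},
\]
with $X_i^\tau(a):=0$ if $v_i=\bot$. This is a function of $v_1,\dots,v_i$. Given
$v_1,\dots,v_{i-1}$, the second indicator has expectation $(F_i)_B(a)/N$ if
$(F_i)_B(a)\le2^r$, and expectation $0$ otherwise. So $X_i^\tau(a)$ has
conditional expectation at most $(1+2^r)/N$.

On $G$, a sequence in $P_B(\vec a)$ that occupies positions $i_1,\dots,i_j$ in
round $\tau$ satisfies $\prod_lX^\tau_{i_l}(a_l)=N^{-H_\tau}$.
By~\eqref{eq:jensen},
\[
\one_G\cdot|P_B(\vec a)|\le2^{rj}\,\E_\tau
\sum_{\substack{i_1,\dots,i_j\le m\\ \text{distinct}}}\
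\prod_{l=1}^jX^\tau_{i_l}(a_l).
\]
The right side has expectation at most
$\bigl(2^rm(1+2^r)/N\bigr)^j\le p^{\,j}$.
\end{proof}

\subsection{The Likelihood Ratio of a Selection}

Next we show that, on a spread event, the average of $W_P$ over $x$ hardly
depends on $A$ or $g$. This has to remain true after other samples have
determined some values of $g$. For a function $f$ of $\theta$ and a number
$u\ge0$, we therefore define
\[
\|f\|_{(u)}^2:=\E_B\ \max_{|U|\le u}\ \E_A\ \max_{\sigma\in\bits^U}
\Bigl(\E_g\bigl[\,|f(A,B,g)|\ \big|\ g|_U=\sigma\bigr]\Bigr)^2,
\]
where $U$ ranges over sets of buckets. The set $U$ may depend on $B$ but not on
$A$. This is a norm, and it is monotone in $|f|$ and in $u$. If $f$ depends only
on $B$, then $\|f\|_{(u)}^2=\E_Bf^2$.

\begin{lemma}\label{lem:plant}
Let $G$ be a spread event of a selection $(x,P)$, and let $u\le\sqrt N$.
\begin{enumerate}
\item[(i)] $\bigl\|\E_x[\one_G(W_P-1)]\bigr\|_{(u)}\le2T^{-7}$.
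\item[(ii)] For every family of functions $f_x$ of $\theta$,
\[
\bigl\|\E_x[\one_GW_Pf_x]\bigr\|_{(u)}^2\le2\,\E_x\|f_x\|_{(u+m)}^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $B$ and a set $U$ of at most $u$ buckets. Write
$g(\vec a):=g(a_1)\cdots g(a_j)$ and
$e(\vec a):=\E[g(\vec a)\mid g|_U\equiv1]$. Then $e(\vec a)\in\{0,1\}$, and
$|\E[g(\vec a)\mid g|_U=\sigma]|=e(\vec a)$ for every $\sigma$. By the
inequalities of Minkowski and Khintchine,
\begin{equation}\label{eq:count}
\sum_{\vec a\text{ of length }j}e(\vec a)
=\E\Bigl[\Bigl(|U|+\sum_{a\notin U}g(a)\Bigr)^j\Bigr]
\le\bigl(2\sqrt{jN}\bigr)^j .
\end{equation}
We will also use $j!\ge j^{j/2}$.

\medskip\noindent(i)
Expanding the product gives $\E_x[\one_G(W_P-1)]=\sum_{j\ge1}\Gamma_j$, where
\[
\Gamma_j:=\frac1{j!}\sum_{\vec a}c_{\vec a}(A)\,g(\vec a),\qquad
c_{\vec a}(A):=\E_x\Bigl[\one_G\sum_{(t_1,\dots,t_j)\in P_B(\vec a)}
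\chi_A(y_{t_1}\cdots y_{t_j})\Bigr].
\]
Products of vectors are taken coordinatewise. Since $G$ is spread,
$|c_{\vec a}(A)|\le p^{\,j}$.

For $j\le\lambda$ the hidden parity gives a better bound. We have
$c_{\vec a}(A)=p^{\,j}\widehat F(A)$, where
\[
F(y):=p^{-j}\,2^{n_1}\,\E_x\Bigl[\one_G\cdot
\bigl|\{(t_1,\dots,t_j)\in P_B(\vec a):y_{t_1}\cdots y_{t_j}=y\}\bigr|\Bigr].
\]
This function is nonnegative and has mean at most $1$. For fixed distinct
indices, density gives $\Pr[y_{t_1}\cdots y_{t_j}=y]\le2^{bj-n_1}$. Hence
$F\le(p^{-1}T2^b)^j\le2^{2\lambda b}$, by~\eqref{eq:par1} and~\eqref{eq:par2}.
Now~\eqref{eq:level} yields
\[
\E_Ac_{\vec a}(A)^2\le p^{2j}(16\lambda^{-4})^r\le p^{2j}\lambda^{-2r}.
\]

Put $\zeta_j:=\lambda^{-r}$ for $j\le\lambda$ and $\zeta_j:=1$ otherwise. By
Cauchy--Schwarz and~\eqref{eq:count},
\[
\E_A\max_\sigma\E_g\bigl[\Gamma_j^2\mid g|_U=\sigma\bigr]
\le\frac1{j!^2}\sum_{\vec a,\vec a'}e(\vec a,\vec a')\,
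\E_A|c_{\vec a}(A)c_{\vec a'}(A)|
\le\frac{\zeta_j^2p^{2j}}{j!^2}\bigl(2\sqrt{2jN}\bigr)^{2j}.
\]
This holds for all $B$ and $U$, so
$\|\Gamma_j\|_{(u)}\le\zeta_j(3p\sqrt N)^j\le\zeta_j2^{-rj}$. The sum over $j$ is
at most $\lambda^{-r}+2\cdot2^{-r\lambda}\le2T^{-7}$.

\medskip\noindent(ii)
Fix also $A$ and $\sigma$, and put $\omega(x):=\E_g[W_P\mid g|_U=\sigma]$. We
claim that
\[
\omega(x)^2\le\E_g\Bigl[\prod_{t\in P}\bigl(1+3g(B(z_t))\bigr)
\ \Big|\ g|_U\equiv1\Bigr].
\]
Both sides factor over the buckets. Consider a bucket with $\nu\ge1$ selected
samples. If it lies in $U$, its factor is at most $4^\nu$ on the left and equals
$4^\nu$ on the right. Otherwise its factor is at most $4^{\nu-1}$ on the left and
equals $(4^\nu+(-2)^\nu)/2\ge4^{\nu-1}$ on the right. This proves the claim.
Expanding the product, and using that $G$ is spread, we get
from~\eqref{eq:count} that
\[
\E_x[\one_G\,\omega(x)^2]
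\le1+\sum_{j\ge1}\frac{(3p)^j}{j!}\bigl(2\sqrt{jN}\bigr)^j
\le1+\sum_{j\ge1}(6p\sqrt N)^j\le2 .
\]

Let $U_x:=U\cup\{B(z_t):t\in P\}$, and let
\[
M_x(A):=\max_{\sigma'\in\bits^{U_x}}
\E_g\bigl[\,|f_x|\ \big|\ g|_{U_x}=\sigma'\bigr].
\]
The nonnegative factor $W_P$ depends on $g$ only through $g|_{U_x}$. Therefore
\[
\Bigl(\E_g\Bigl[\,\bigl|\E_x[\one_GW_Pf_x]\bigr|\ \Big|\ g|_U=\sigma\Bigr]\Bigr)^2
\le\bigl(\E_x[\one_G\,\omega(x)M_x(A)]\bigr)^2\le2\,\E_xM_x(A)^2 .
\]
The last expression does not involve $\sigma$. The set $U_x$ has size at most
$u+m$ and does not depend on $A$. Maximizing over $\sigma$, averaging over $A$,
maximizing over $U$, and averaging over $B$ proves~(ii).
\end{proof}

\subsection{A Lower Bound Against Multi-Pass Algorithms}

It suffices to prove Proposition~\ref{prop:main} for each value of the random
string, so we assume that the algorithm is deterministic.

For a stream $x$, let $c_t(x)\in\{0,1\}^{qs}$ list the states of the algorithm
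after position $t$ in each of the $q$ passes. In particular, $c_0(x)$ lists the
states at which the passes begin. For an interval $I=(i,j]$ and
$c,c'\in\{0,1\}^{qs}$, the \emph{cell} $\calR_I(c,c')$ is the set of all $x_I$
with the following property: in every pass, reading $x_I$ from the state listed
in $c$ leads to the state listed in $c'$. We regard cells with different labels
$(I,c,c')$ as different. The cell of a stream $x$ at $I$ is
$\calR_I(c_i(x),c_j(x))$. Cells have two properties.
\begin{enumerate}
\item[(C1)] If $I_1$ and $I_2$ are the halves of $I$, then $\calR_I(c,c')$ is the
disjoint union over $c''$ of the products
$\calR_{I_1}(c,c'')\times\calR_{I_2}(c'',c')$.
\item[(C2)] Given the cell at $I$ of a uniform stream $x$, the segment $x_I$ is
uniform on that cell.
\end{enumerate}
The first is immediate. For the second, replace $x_I$ by any other element of its
cell. By induction on the passes, none of the states at the endpoints of $I$
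changes.

Consider the binary tree of dyadic subintervals of $[T]$. At a leaf $\{t\}$,
partition each cell into singletons, with fixed set $\{t\}$. At every other node,
partition each cell by Lemma~\ref{lem:partition} with $D=2qs+b$. A \emph{part} is
a piece or a remainder, and we give each remainder the fixed set $\emptyset$.
By~\eqref{eq:par2}, all fixed sets have size at most $m/2$. There are $2^{2qs}$
cells at each node $I$, so for a uniform stream
\begin{equation}\label{eq:remainder}
\Pr[x_I\text{ lies in the remainder of its cell}]\le2^{2qs}\,2^{-D}\le T^{-7}.
\end{equation}

Suppose that a function $f(x_I,\theta)$ has been defined on every cell at $I$. We
evaluate it on a stream by using the cell of that stream, and we write
\[
\tn{f}_u:=\Bigl(\E_x\|f(x_I,\cdot)\|_{(u)}^2\Bigr)^{1/2},
\]
where $x$ is a uniform stream. This satisfies the triangle inequality. Put
$u_I:=m(1+\log(T/|I|))$, which is at most $\sqrt N$ by~\eqref{eq:par2}.

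The next lemma bounds the likelihood ratio of a cell from below by that of its
fixed samples, up to a discount $\gamma_I$ that is usually close to $1$.

\begin{lemma}\label{lem:simulation}
For every dyadic interval $I$ there is a function $\gamma_I(x_I,\theta)\in[0,1]$,
defined on every cell at $I$, with the following properties.
\begin{enumerate}
\item[(a)] For each $\theta$, it is constant on each part of each cell.
\item[(b)] For every nonempty cell $\calR$ at $I$ and every $\theta$,
\[
\E_{x_I\in\calR}[W_I]\ge\E_{x_I\in\calR}[W_P\,\gamma_I],
\]
where $P$ is the fixed set of the part that contains $x_I$.
\item[(c)] $\tn{1-\gamma_I}_{u_I}\le8|I|^2T^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a leaf, take $\gamma_I=1$. Now let $I$ have halves $I_1$ and $I_2$, and let
$\gamma_1$ and $\gamma_2$ be their functions.

\medskip\noindent\emph{Construction.}
A cell $\calR$ at $I$ has two partitions. The first is its own. For
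$x_I\in\calR$, let $\calY$ be the part that contains it and let $P$ be the fixed
set of that part. The second comes from~(C1) and consists of products of parts at
$I_1$ and $I_2$. Let $\calY'$ be the product that contains $x_I$, and let $P'$ be
the union of its two fixed sets. Both $P$ and $P'$ have size at most $m$.

If $\calY$ is a piece, then a uniform element of $\calY$, restricted to
$I\setminus P$, forms a selection together with the set $P'\setminus P$. If
$\calY'$ is a product of two pieces, then it is itself a piece with fixed set
$P'$, and it forms a selection together with $P\setminus P'$ in the same way.
Apply Lemma~\ref{lem:spread} to each of these selections.

Let $G$ be the event that $x_I$ lies in no remainder at $I$, $I_1$, or $I_2$, and
that the spread events of both $\calY$ and $\calY'$ hold.
By~\eqref{eq:remainder} and~(C2), for a uniform stream and a uniform $B$,
\begin{equation}\label{eq:G}
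\Pr[\neg G]\le3T^{-7}+2T^{-6}\le4T^{-6}.
\end{equation}
The conclusions of Lemma~\ref{lem:plant} hold for $G$ on every $\calY$ and every
$\calY'$. On a piece this is because $G$ is spread, and on the other parts it is
because $G$ is empty.

In the following definitions, the expectations are over $x_I$ with $\theta$
fixed:
\begin{align*}
Z&:=\E[\one_GW_{P'\setminus P}\mid\calY],
&\gamma_0&:=1/\max\{1,Z'\},\\
Z'&:=\E[\one_GW_{P\setminus P'}\mid\calY'],
&\gamma_I&:=\min\bigl\{1,\
\E[\one_GW_{P'\setminus P}\,\gamma_0\gamma_1\gamma_2\mid\calY]\bigr\}.
\end{align*}
Property~(a) is clear.

\medskip\noindent\emph{Proof of (b).}
With expectations over uniform $x_I\in\calR$,
\[
\E[W_I]\ \ge\ \E[W_{P'}\gamma_1\gamma_2]
\ \ge\ \E[W_{P'}\gamma_1\gamma_2\,\gamma_0Z']
\ =\ \E[\one_GW_{P\cup P'}\,\gamma_0\gamma_1\gamma_2]
\ \ge\ \E[W_P\gamma_I].
\]
The first step applies the induction hypothesis to both factors of each product
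in~(C1). The second uses $\gamma_0Z'\le1$. The third holds because $W_{P'}$,
$\gamma_0$, $\gamma_1$, and $\gamma_2$ are constant on each $\calY'$. The last
holds because $W_P$ is constant on each $\calY$.

\medskip\noindent\emph{Proof of (c).}
We have
\[
1-Z=\Pr[\neg G\mid\calY,B]-\E[\one_G(W_{P'\setminus P}-1)\mid\calY].
\]
The first term lies in $[0,1]$ and depends on $\theta$ only through $B$. So
by~(C2), \eqref{eq:G}, and Lemma~\ref{lem:plant}(i),
\[
\tn{1-Z}_u\le2T^{-3}+2T^{-7}\le3T^{-3}\qquad\text{for all }u\le\sqrt N.
\]
The same bound holds for $1-Z'$. It then holds for $1-\gamma_0$, since
$0\le1-\gamma_0\le|1-Z'|$.

From $\gamma_0\gamma_1\gamma_2\ge1-\sum_i(1-\gamma_i)$ we obtain
\[
0\le1-\gamma_I\le|1-Z|
+\sum_{i=0}^2\E\bigl[\one_GW_{P'\setminus P}\,(1-\gamma_i)\mid\calY\bigr].
\]
Apply Lemma~\ref{lem:plant}(ii) on each $\calY$, and average using~(C2). Since
$u_I+m=u_{I_1}=u_{I_2}$, this gives
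\begin{align*}
\tn{1-\gamma_I}_{u_I}
&\le3T^{-3}+\sqrt2\sum_{i=0}^2\tn{1-\gamma_i}_{u_I+m}\\
&\le\bigl(3+3\sqrt2+4\sqrt2\,|I|^2\bigr)T^{-3}\ \le\ 8|I|^2T^{-3},
\end{align*}
where the last step uses $|I|\ge2$.
\end{proof}

It remains to observe that the samples fixed at the root rarely share a bucket.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Apply Lemma~\ref{lem:simulation} with $I=[T]$. Write $\gamma:=\gamma_{[T]}$, and
let $P(x)$ be the fixed set of a stream $x$ at the root. Let $E$ be the set of
streams on which the output is ``un-truncated.'' The cells at the root that occur
for some stream partition the set of streams, and the output is constant on each
of them. So by~(b), for uniform $x$,
\[
\E_\theta\Pr_{\calD_\theta}[E]=\E_x\E_\theta[\one_EW_{[T]}]
\ge\E_x\bigl[\one_E\,\E_\theta[W_P\gamma]\bigr].
\]

Say that there is a \emph{collision} if two samples in $P(x)$ have the same
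bucket. If there is none, then weighting $g$ by $W_P$ is the same as conditioning
on $g(B(z_t))=\chi_A(y_t)$ for all $t\in P$. This fixes $g$ on a set of at most
$m$ buckets that does not depend on $A$. Hence, for every $x$,
\[
\E_\theta[W_P\gamma]\ge1-\Pr_B[\text{collision}]-\|1-\gamma(x,\cdot)\|_{(m)}.
\]
By~(c), the last term has expectation at most $8/T$.

A uniform stream together with $P(x)$ is a selection. Apply
Lemma~\ref{lem:spread} to it, and sum over the $N$ sequences $(a,a)$. The
probability of a collision is then at most $T^{-6}+Np^2=T^{-6}+2^{2-4r}$.
Altogether,
\[
\E_\theta\Pr_{\calD_\theta}[E]\ge\Pr_{\calU_n}[E]-\frac8T-T^{-6}-2^{2-4r}
\ge\Pr_{\calU_n}[E]-\frac1{10}.\qedhere
\]
\end{proof}

\subsection{Proofs of the Corollaries}\label{sec:cors}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Let $r$ be the largest odd integer that is at most $\xi k/10$, and let
$T_0:=\lfloor(n/k)^{\xi r/43}\rfloor$. For large $n$ we have $T_0\ge2^k$, because
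$n/k\to\infty$. We also have $r\ge6$ and $\log T_0\le r\log n\le2^r$, because
$r=\omega(\log\log n)$. By Theorem~\ref{thm:lb}, a tester with at most $T_0$
samples has
\[
qs>n\cdot2^{(1-\xi)k/2}\cdot(n/k)^{-\xi}\ge(n2^{k/2})^{1-\xi}.
\]
Since $T_0=\binom nk^{\Omega(\xi^2)}$, the first statement follows.

In our range $k\log(n/k)=\omega(k+\log n)$, so $T_0$ eventually exceeds every
polynomial in $n$ and $2^k$. As $\xi$ is arbitrary, this gives the lower bound in
the second statement. The upper bound is Theorem~\ref{thm:ub} with $r=0$, since
$L\le k\log n=(n2^k)^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
Put $\Delta:=\log(2^{k/2}/w)$, so that $\log n\le\Delta\le k/2-3\log n$.

For the upper bound, use Theorem~\ref{thm:ub} with
$r=\lceil2\Delta+4\log n\rceil<k$. Since $L\le n$, the memory is
$O(w/\sqrt n+n^2)$, which is at most $w$. The logarithm of the number of samples
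is $O(k+\Delta\log(n/k))$.

For the lower bound, we first recall the birthday argument. In
Definition~\ref{def:hard} with $r=1$, we have $\E_gW_{[T]}=1$ whenever all the
buckets are distinct. For a uniform stream this fails with probability at most
$T^2/2^k$. So every tester has $T^2\ge2^k/3$, and $\log T=\Omega(k)$.

Now let $r:=\lfloor\Delta/5\rfloor$ and $T_0:=\lfloor(n/k)^{r/43}\rfloor$. For
large $n$ we have $6\le r\le k/10$ and $\log T_0\le r\log n\le2^r$. If
$T_0<2^k$, then $\Delta\log(n/k)=O(k)$ and we are done. Otherwise,
Theorem~\ref{thm:lb} shows that a tester with at most $T_0$ samples has
$qs>2^{k/2-\Delta}=w$. Hence $T>T_0$, and $\log T=\Omega(\Delta\log(n/k))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:selection}]
The proof of Corollary~\ref{cor:dichotomy} uses only that the tester is correct
on $\calU_n$ and on the distributions $\calD_\theta$, for one odd value of $r$.
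We turn the given algorithm, which uses $T$ examples, into such a tester.

Take independent uniform signs $\eta_t$ from the random string, and convert the
sample $(y_t,z_t)$ into the point $(\eta_ty_t,z_t)$ with label $\eta_t$. Since
$r$ is odd, negating $y$ negates $h_\theta$. So under $\calD_\theta$ we obtain
uniform examples labelled by $h_\theta$. Under $\calU_n$ we obtain uniform points
with independent uniform labels.

Run the algorithm on the first $T$ examples to obtain a $k$-set $S$. At the end
of the last pass, read $100\cdot2^k$ further examples. Output ``un-truncated''
exactly when both labels occur among those that equal $1$ on all of $S$. This
happens with probability at least $1-2e^{-50}$ under $\calU_n$, and with
probability at most $1/3$ under $\calD_\theta$.

The tester uses $s+2$ bits, and $q(s+2)\le(n2^{k/2})^{1-\xi/2}$ for large $n$.
Therefore $T+100\cdot2^k\ge\binom nk^{\Omega(\xi^2)}$. Since
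$2^k=\binom nk^{o(1)}$, the corollary follows.
\end{proof}

\end{document}
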